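# A short proof for the weighted target set selection polytopes of trees and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raghavan and Zhang showed that a compact extended formulation of the weighted target set selection (WTSS) problem is tight on trees. Their proof runs a dynamic program and then builds a matching dual solution, case by case. We give a short, self-contained proof that writes any rational point of the formulation as an average of binary solutions. It applies one card-dealing rule at every node, and it shows at the same time that the extended polytope is integral. Next, a single recursion recovers their description of the tree polytope in the node variables. The recursion also separates the inequalities of that description in linear rather than cubic time. Finally, we give a direct proof of their description of the polytope on cycles.

**KEYWORDS**

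cycles, extended formulation, integer decomposition, polytope, target set selection, trees

## 1 | INTRODUCTION

The target set selection problem, studied by Chen [5], asks which members of a network should be persuaded first if everyone is to be persuaded in the end. An instance consists of a connected graph $G=(V,E)$ and an integer threshold $g_i$, with $1\le g_i\le \deg(i)$, for each node $i$. The nodes of a chosen target set are active at time 0. Any other node $i$ turns active one step after at least $g_i$ of its neighbors have done so. A target set is *feasible* if every node eventually turns active. The weighted target set selection (WTSS) problem asks for a feasible target set of least total weight. Its polytope is $\operatorname{conv}(X)$, where $X\subseteq\{0,1\}^V$ is the set of incidence vectors of feasible target sets.

Raghavan and Zhang [16] determined this polytope for trees and for cycles. Their central result [16, Theorem 1] is that, on a tree, a compact linear system called ETSS projects onto $\operatorname{conv}(X)$. The proof takes the solution of a dynamic program with three cases and extends it to the arc variables in a particular way. It then constructs four families of dual variables and checks six families of complementary slackness conditions. A separate perturbation argument shows that the arc variables are also integral at extreme points [16, Theorem 2]. The description in the node variables is obtained by the method of Balas and Pulleyblank [2], after a classification of the extreme rays of a projection cone.

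The formulation underlies a branch-and-cut method for arbitrary graphs [15]. Polytopes of related problems on trees are described by Dell'Amico and Neto [8], Raghavan and Zhang [17], and Chen et al. [4]. For the WTSS theorem itself, we know of no earlier proof other than the one in [16].

The ideas we use are classical. Our dealing rule is a discrete form of McNaughton's wrap-around rule for preemptive scheduling [14]. Joining convex combinations across a small interface goes back to Chvátal's clique cutset theorem [6] and was developed by Margot [13]; see Conforti and Pashkovich [7]. The closest version to ours is that of Kolman et al. [12, Section 4.1], who pair up the terms of two integer decompositions. One could derive the theorem from those composition results, by first proving a convex hull description for each node and then gluing along the edges. Our proof replaces both stages by one explicit rule and invokes none of these results.

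### 1.1 | Contributions and organization

Section 2.1 contains the main contribution, a joint proof of Theorems 1 and 2 of [16] for every tree and all thresholds as above. It needs no optimization algorithm, duality, total unimodularity, or perturbation. The verification consists of three counts, one for each family of constraints. In Section 2.2, we derive the description of the tree polytope in the node variables without the projection cone. This reduces the separation time from the $O(|V|^3)$ of [16, Proposition 3] to $O(|V|)$. Section 3 reproves the description for cycles [16, Theorem 5], and Section 4 concludes.

The only polyhedral fact we assume is that a bounded rational polyhedron is the convex hull of its extreme points, and that these points are rational.

## 2 | THE WTSS POLYTOPE ON TREES

Throughout this section, $G$ is a tree with an arbitrary root. We write $n(i)$ for the set of neighbors of node $i$ in $G$, and $a^+$ for $\max\{a,0\}$.

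### 2.1 | Tightness of the extended formulation

The formulation of [16] places a dummy node $d$ on each edge, and we identify $d$ with that edge. The variable $x_i$ indicates that node $i$ is selected. For each end $i$ of $d$, the variables $y_{id}$ and $y_{di}$ give the direction of influence between $i$ and $d$. The feasible region of the linear relaxation is

$$
\begin{aligned}
(\mathrm{ETSS})\qquad y_{id}+y_{jd}&\ge 1 && \forall d=\{i,j\}\in E, &&(1)\\
x_i&\le y_{id} && \forall d\in E,\ i\in d, &&(2)\\
y_{id}+y_{di}&=1 && \forall d\in E,\ i\in d, &&(3)\\
\sum_{d\ni i}y_{di}+g_ix_i&\ge g_i && \forall i\in V, &&(4)\\
\mathbf x,\ \mathbf y&\ge \mathbf 0. && &&(5)
\end{aligned}
$$

For $d=\{i,j\}$, write $z_{ji}=y_{di}$ for the influence that $i$ receives from $j$. By (3), $y_{id}=1-z_{ji}$. The bound $y_{id}\ge0$ already follows from (2) and $x_i\ge 0$, so the system becomes

$$
\begin{aligned}
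(Q)\qquad z_{ij}+z_{ji}&\le 1 && \forall \{i,j\}\in E, &&(6)\\
z_{ji}&\le 1-x_i && \forall i\in V,\ j\in n(i), &&(7)\\
\sum_{j\in n(i)}z_{ji}&\ge g_i(1-x_i) && \forall i\in V, &&(8)\\
\mathbf x,\ \mathbf z&\ge \mathbf 0. && &&(9)
\end{aligned}
$$

This substitution is an affine bijection between ETSS and $Q$. It fixes $\mathbf x$ and matches binary points with binary points. Since every node has a neighbor, (7) and (9) place $Q$ inside the unit cube.

We first check that the formulation is valid. This is the familiar encoding of an activation order by arcs (see [1] and [16, Proposition 2]).

**Proposition 1.** *Let $G$ be a tree. A binary vector $\mathbf x$ lies in $X$ if and only if $(\mathbf x,\mathbf z)\in Q$ for some binary $\mathbf z$.*

*Proof.* If $\mathbf x\in X$, set $z_{ji}=1$ exactly when $j$ turns active strictly before $i$. Then (6)–(9) hold.

Conversely, let $(\mathbf x,\mathbf z)\in Q$ be binary, and suppose that node $i$ never turns active. Then $x_i=0$, so by (8) at least $g_i$ neighbors $j$ have $z_{ji}=1$. One of them never turns active either, since otherwise $i$ would. Move to that neighbor and repeat. The resulting walk is infinite, and by (6) it never reverses its last step. A finite tree has no such walk. ■

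We now prove the main theorem.

**Theorem 1.** *Let $G$ be a tree. Then every extreme point of ETSS is binary, and $\operatorname{Proj}_{\mathbf x}(\mathrm{ETSS})=\operatorname{conv}(X)$.*

*Proof.* Let $(\mathbf x,\mathbf z)\in Q$ be rational, and let $N$ be a positive integer such that $N\mathbf x$ and $N\mathbf z$ are integral. We show that $(\mathbf x,\mathbf z)$ is the average of $N$ binary points of $Q$.

Each of $N$ players will collect one binary point. A *token* $i$ stands for $x_i=1$, and a *card* $(j,i)$ stands for $z_{ji}=1$. Visit the nodes, parents before children, and at node $i$ apply the following rule. Here $p$ is the parent of $i$; at the root, ignore the references to $p$.

> Line up the players, with the holders of a card $(i,p)$ at the back. Give a token $i$ to each of the last $Nx_i$ players. Form a deck with $Nz_{ji}$ cards $(j,i)$ for each $j\in n(i)$, keeping identical cards together and putting the cards $(p,i)$ on top. Deal the whole deck cyclically, one card at a time and starting at the front, to the first $M=N(1-x_i)$ players.

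If $M=0$, the deck is empty by (7). The constraints of $Q$ now give three facts.

- By (7), a block of identical cards has at most $M$ cards. So no player receives the same card twice.
- By (8), the deck has at least $g_iM$ cards. So each player without token $i$ receives at least $g_i$ of them, while a player with the token receives none.
- By (6), $Nz_{pi}+Nz_{ip}\le N$. The cards $(p,i)$ go to the first $Nz_{pi}$ players, and the cards $(i,p)$ are held by the last $Nz_{ip}$. So no player holds both.

Hence, after all nodes have been visited, each player holds a binary point satisfying (6)–(9). These $N$ points add up to $N(\mathbf x,\mathbf z)$, as required.

Applying this to an extreme point of $Q$ shows that the point is binary. Thus $Q$ and ETSS are the convex hulls of their binary points. By Proposition 1, these points project onto $X$. ■

To illustrate the rule, take the tree in which the root 1 has children 2, 3, 4, and node 2 has children 5, 6. Let $g_1=g_2=2$, and let the leaves have threshold 1. Consider the point of $Q$ with

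$$\mathbf x=\left(0,\tfrac13,\tfrac23,\tfrac23,\tfrac23,\tfrac13\right),\qquad z_{21}=z_{31}=z_{41}=z_{52}=z_{26}=\tfrac23,$$

and value $\frac13$ on the five opposite arcs. Table 1 shows a deal to three players A, B, and C. Their tokens form the feasible target sets $\{3,5,6\}$, $\{2,4\}$, and $\{3,4,5\}$, whose incidence vectors average to $\mathbf x$.

**TABLE 1** A deal with $N=3$

| Node | Line, front to back | Tokens to | Cards dealt |
|---|---|---|---|
| 1 | A, B, C | none | A: (2,1), (3,1); B: (2,1), (4,1); C: (3,1), (4,1) |
| 2 | C, A, B | B | C: (1,2), (5,2); A: (5,2), (6,2) |
| 3 | B, A, C | A, C | B: (1,3) |
| 4 | A, B, C | B, C | A: (1,4) |
| 5 | B, A, C | A, C | B: (2,5) |
| 6 | B, C, A | A | B: (2,6); C: (2,6) |

### 2.2 | Projection onto the node variables and separation

Let $S\subseteq V$ be nonempty and connected. We write $E(S)$ for the set of edges inside $S$, and $n(S)$ for the set of nodes outside $S$ that have a neighbor in $S$. For $i\in S$, let $\lambda_i^S=|n(i)\setminus S|$. The inequality of [16] associated with $S$ is

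$$
|n(S)|+(|S|-1)+\sum_{i\in S}(g_i-\lambda_i^S)x_i\ \ge\ \sum_{i\in S}g_i. \tag{10}
$$

Fix $\mathbf x$, put $w_i=1-x_i$, and let $f(S)$ be the right-hand side of (10) minus its left-hand side. In a tree, $|n(S)|=\sum_{i\in S}\lambda_i^S$ and $|E(S)|=|S|-1$. Also, $\deg(i)-\lambda_i^S$ counts the edges of $E(S)$ at $i$. Therefore

$$
f(S)=\sum_{i\in S}(g_i-\lambda_i^S)w_i-|E(S)|
=\sum_{i\in S}\bigl(g_i-\deg(i)\bigr)w_i+\sum_{\{i,j\}\in E(S)}(w_i+w_j-1). \tag{11}
$$

The condition $f(S)\le0$ says that the edges inside $S$ can supply the influence that $S$ cannot obtain from outside. Counting conditions of this kind appear in Hakimi's orientation theorem [11].

Let $F_i$ be the maximum of $f(S)$ over the connected sets $S$ whose node closest to the root is $i$. Let $C(i)$ be the set of children of $i$. Such a set consists of $i$ and, independently for each $j\in C(i)$, either nothing or a set of the same kind for $j$. The last expression in (11) thus gives

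$$
F_i=\bigl(g_i-\deg(i)\bigr)w_i+\sum_{j\in C(i)}(F_j+w_i+w_j-1)^+. \tag{12}
$$

**Theorem 2.** *Let $G$ be a tree. Then $\operatorname{conv}(X)$ consists of the vectors $\mathbf x\in[0,1]^V$ that satisfy (10) for every nonempty connected $S\subseteq V$.*

*Proof.* By Theorem 1, it suffices to show that these vectors form the projection of $Q$.

Let $(\mathbf x,\mathbf z)\in Q$. For $i\in S$, constraints (7) and (8) give $(g_i-\lambda_i^S)w_i\le\sum_{j\in n(i)\cap S}z_{ji}$. Summing over $i\in S$ and using (6) yields $f(S)\le 0$.

Conversely, let $\mathbf x\in[0,1]^V$ satisfy all of (10), so that $F_i\le0$ for every $i$. For each node $i$ and each child $j\in C(i)$, set

$$z_{ij}=(w_j+F_j)^+,\qquad z_{ji}=\min\{w_i,\ 1-z_{ij}\}.$$

Since $0\le z_{ij}\le w_j\le1$, constraints (6), (7), and (9) hold. Since $w_i\le 1$, we also have

$$z_{ji}=\min\{w_i,\ 1-w_j-F_j\}=w_i-(F_j+w_i+w_j-1)^+.$$

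Summing over the children and using (12), we obtain

$$\sum_{j\in C(i)}z_{ji}=g_iw_i-\bigl(\deg(i)-|C(i)|\bigr)w_i-F_i.$$

At the root, this equals $g_iw_i-F_i\ge g_iw_i$. At any other node it equals $g_iw_i-(w_i+F_i)$, and the parent $p$ contributes a further $z_{pi}\ge w_i+F_i$. Hence (8) holds, and $(\mathbf x,\mathbf z)\in Q$. ■

**Proposition 2.** *On a tree, the inequalities (10) can be separated with $O(|V|)$ arithmetic operations and comparisons.*

*Proof.* Evaluate (12) from the leaves upward. Some inequality is violated exactly when some $F_i$ is positive. To find a most violated one, start at a node that maximizes $F_i$. Then repeatedly add those children of included nodes whose terms in (12) are positive. Each edge is examined a constant number of times. ■

The two constructions also give the integer decomposition property on trees. Suppose that $\mathbf x\in\operatorname{conv}(X)$ and that $N\mathbf x$ is integral for a positive integer $N$. By (12), every $NF_i$ is an integer, so $N\mathbf z$ is integral for the vector $\mathbf z$ built in Theorem 2. The deal in Theorem 1 then writes $N\mathbf x$ as a sum of $N$ vectors of $X$.

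## 3 | THE WTSS POLYTOPE ON CYCLES

Now let $G$ be a cycle, so that each threshold is 1 or 2. Let $v_1,\dots,v_m$ be the nodes of threshold 2 in clockwise order, with $v_{m+1}=v_1$. When $m\ge2$, the *segment* $S_t$ is the node set of the clockwise path from $v_t$ to $v_{t+1}$, including both ends. When $m\le1$, there are no segments.

**Proposition 3.** *On a cycle, a target set is feasible if and only if it is nonempty and meets every segment.*

*Proof.* The empty set activates nothing. Each node $i\in S_t$ has fewer than $g_i$ neighbors outside $S_t$. So if no node of $S_t$ is selected, none of them can be the first to turn active.

Conversely, suppose that a nonempty target set is infeasible. Take a maximal run of consecutive nodes that never turn active. Each end of the run has a neighbor that turns active, and so has threshold 2. The two ends are distinct, because a node with two active neighbors turns active. The run therefore contains a segment, which the target set misses. ■

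The proof of the next theorem in [16] uses total unimodularity when $m$ is even and a Lagrangian relaxation when $m\ge3$ is odd. We treat both parities together by letting the players be the points of a circle. Representing coordinates by subsets of a probability space is the method of Zuckerberg [18]; see also Gupte et al. [10]. Making a sum around the cycle integral is a standard device for circular-ones matrices [3,9].

**Theorem 3.** *Let $G$ be a cycle. Then $\operatorname{conv}(X)$ consists of the vectors $\mathbf x\in[0,1]^V$ that satisfy*

$$\sum_{i\in V}x_i\ge\max\{1,\lceil m/2\rceil\}, \tag{13}$$

$$\sum_{i\in S_t}x_i\ge1\quad\text{for every segment }S_t. \tag{14}$$

*Proof.* Each node lies in at most two segments, so the inequalities are valid by Proposition 3.

Let $\mathbf x\in[0,1]^V$ satisfy them. We give each node $i$ a subset $A_i$ of the circle $\mathbb R/\mathbb Z$. It will be a finite union of half-open arcs of total length $x_i$, chosen so that $\{i:\theta\in A_i\}$ is feasible for every $\theta$. Averaging over $\theta$ then shows that $\mathbf x\in\operatorname{conv}(X)$.

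If $m\le1$, lay arcs of lengths $x_i$ end to end. They cover the circle by (13), which suffices by Proposition 3.

Now let $m\ge2$. We need the sets belonging to each segment to cover the circle. Put $a_t=(x_{v_t}+x_{v_{t+1}})/2$, and let $\mu_t$ be the sum of $x_i$ over the inner nodes of $S_t$. Constraints (14) and (13) read

$$2a_t+\mu_t\ge1,\qquad \sum_{t=1}^m(a_t+\mu_t)\ge\lceil m/2\rceil.$$

The first implies $a_t+\mu_t\ge\frac12$. By the second, we can therefore choose numbers $\delta_t\in[\frac12,\,a_t+\mu_t]$ whose sum is the integer $\lceil m/2\rceil$. Let $A_{v_t}$ be the arc of length $x_{v_t}$ centered at $\delta_1+\dots+\delta_{t-1}$. On the circle, the center of $A_{v_{t+1}}$ lies $\delta_t$ beyond that of $A_{v_t}$. This holds for $t=m$ as well, because the sum is an integer.

Fix $t$ and place the origin at the center of $A_{v_t}$. Write $u=x_{v_t}/2$ and $u'=x_{v_{t+1}}/2$. A point of $[-u,1-u)$ that is missed by both arcs lies in $[u,\delta_t-u')$ or in $[\delta_t+u',1-u)$. Hence the uncovered part of the circle has length at most

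$$(\delta_t-a_t)^++(1-\delta_t-a_t)^+=\max\{0,\ \delta_t-a_t,\ 1-\delta_t-a_t,\ 1-2a_t\}\le\mu_t.$$

The last step uses $1-\delta_t\le\delta_t\le a_t+\mu_t$ and $2a_t+\mu_t\ge1$. Split the uncovered part among the inner nodes $i$ of $S_t$, giving node $i$ a share of length at most $x_i$. Enlarge each share to a set $A_i$ of length exactly $x_i$. Each node of threshold 1 is an inner node of exactly one segment, so these choices do not conflict. The sets of every segment now cover the circle. ■

## 4 | CONCLUSIONS

We have reproved the tightness and integrality of the extended formulation of Raghavan and Zhang on trees, together with their descriptions of the WTSS polytopes of trees and cycles. On a tree, the three families of constraints are exactly what a cyclic deal needs: no repeated card, enough cards for each player, and no edge used in both directions. The tree proofs also yield linear-time separation and the integer decomposition property. The optimization algorithms of [16] and its list of extreme rays are neither used nor reproved here.

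The deal relies on each node having only one previously visited neighbor. Around a cycle, the last node must agree with two, and in Section 3 the rounded inequality (13) is what makes this possible. It would be interesting to know whether the two constructions can be combined to describe the polytope for cactus graphs, a question raised in [16].
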